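# The Entropy Cost of Posterior Confidence in Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter measures $k$ designs adaptively and wants the posterior to place probability $1-\delta$ on the best one. Russo (2016) identified the optimal exponent $\Gamma^*$ of posterior convergence and showed that three top-two sampling rules attain it when tuned. On a fixed instance, about $\log(1/\delta)/\Gamma^*$ measurements are therefore needed. This paper determines how far that conclusion extends when the instance varies with $\delta$ and the number of designs is unrestricted. Under a mild condition on the smallest gap, every allocation rule needs at least
$$
(1-o(1))\Big[\frac{\log(1/\delta)}{\Gamma^*}+\sum_{i}\frac{\log(Hd_i)}{d_i}\Big]
$$
measurements. Here $d_i$ is the Kullback–Leibler divergence from suboptimal design $i$ to the best design, and $H=\sum_i1/d_i$. Tuned top-two Thompson sampling attains this bound, including the constants in both terms.

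The result separates rules that have the same exponent. We construct instances on which top-two probability sampling, top-two value sampling and the large deviations oracle need unboundedly more measurements than top-two Thompson sampling. On other instances, every nonadaptive allocation loses a factor of two for Gaussian observations and an arbitrarily large factor for binary observations, even if it knows the true parameters.

## 1 Introduction

This paper studies the number of measurements needed before a posterior distribution singles out the best of $k$ designs. Russo (2016) proposed three rules for this task: top-two probability sampling (TTPS), top-two value sampling (TTVS) and top-two Thompson sampling (TTTS). With tuning parameter $\beta$, each drives the posterior probability of error to zero with the same exponent $\Gamma^*_\beta$. No rule has an exponent above $\Gamma^*=\max_\beta\Gamma^*_\beta$, and a fixed allocation computed from the true parameters attains $\Gamma^*$.

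The exponent cannot be improved, but it does not account for Russo's experiments. There, TTPS trails the other two rules slightly, and TTTS consistently beats the optimal fixed allocation. He leaves a formal explanation of the second finding as an open question.

We ask what survives of the theory when it is required to hold uniformly over instances. There are three results.

1. **A lower bound with a second term.** Beyond the $\log(1/\delta)/\Gamma^*$ measurements predicted by the exponent, every rule pays a cost $B$ proportional to the Shannon entropy of the designs' relative difficulties. This holds even for rules that see all future observations. The cost $B$ can dominate.

2. **Thompson sampling pays exactly this cost.** TTTS needs $(1+o(1))[\log(1/\delta)/\Gamma^*_\beta+B]$ measurements. The tuning parameter affects only the first term. When $B$ dominates, TTTS is fully optimal for every fixed $\beta$.

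3. **The other rules do not.** TTPS, TTVS and the optimal fixed allocation can be slower than TTTS by a factor $(\log k)^{\gamma}$, for any $\gamma<1/2$. When there are many equally good competitors, every nonadaptive allocation is slower by at least the ratio of a Kullback–Leibler divergence to a Rényi divergence.

### 1.1 Main Contributions

The main contribution is an exact first-order formula for the cost of posterior confidence. It is valid in one-dimensional exponential families, for any number of designs, and with ties allowed among suboptimal designs. To our knowledge, previous sharp results on posterior convergence all hold the instance fixed. The examples show that, of Russo's three rules, only TTTS admits this strengthening. They also give a formal answer to his question about oracle allocations when there are many designs.

The results have three limitations. They require independent priors on a bounded interval. They give convergence in probability rather than in expectation. And, like Russo's theorems, they concern the posterior mass of the true best design, not the frequentist error of a stopping rule.

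### 1.2 Related Literature

**Top-two sampling.** Qin et al. (2017), Shang et al. (2020) and Jourdan et al. (2022) extend Russo's analysis to other priors, to other top-two rules, and to the fixed-confidence criterion of Garivier and Kaufmann (2016). Bandyopadhyay et al. (2024) give an optimal top-two rule without a tuning parameter. These results take limits on a fixed instance. Jourdan and Degenne (2023) and Nguyen and Dam (2026) prove nonasymptotic upper bounds for frequentist top-two rules. Their remainder terms are not matched by lower bounds as the instance varies.

**Moderate confidence.** Simchowitz et al. (2017) show that limits on a fixed instance can hide leading costs. Chen and Li (2016) conjectured that the complexity of $\delta$-correct Gaussian identification involves a *gap entropy*. After progress by Chen et al. (2017), this was proved by Aronow et al. (2026) and Yao et al. (2026). The calculation in Section 4, which divides an error budget among designs, is the one Chen and Li used for groups of designs.

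The two complexities are different. Gap entropy merges designs with comparable gaps and describes $\delta$-correct identification up to constant factors. Our entropy counts designs individually and describes posterior confidence with the exact constant. With $k-1$ equal gaps, the former is zero and the latter is $\log(k-1)$.

**Fixed allocations.** Glynn and Juneja (2004) derive the fixed allocation with the best large deviations rate for the probability of incorrect selection. Li and Wan (2026) show that tracking it adaptively can destroy exponential decay of that probability. Jamieson et al. (2013) separate adaptive procedures from those that sample all designs equally. Our separation concerns posterior confidence and allows the nonadaptive allocation to depend on the true instance.

Two ideas in the proofs are borrowed. Inequality (12) is a version of the comparison between a suboptimal arm and the best arm due to Agrawal and Goyal (2013). The principle that over-sampled designs receive negligible effort, and the use of homogeneity to compare allocations, come from Russo (2016).

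## 2 Problem Formulation

There are $k\ge2$ designs. Design $i$ has a stream of independent observations with density $\exp\{\theta_i^*T(y)-A(\theta^*_i)\}$ relative to a base measure. Streams are independent, and measuring a design reveals the next element of its stream. We label the designs so that $\theta_1^*>\theta^*_i$ for all $i\ge2$, and put $\Delta_i=\theta_1^*-\theta_i^*$ and $\Delta=\min_{i\ge 2}\Delta_i$.

**Prior and posterior distributions.** The following is assumed throughout.

**Assumption 1.** The family is nondegenerate, and $[\underline\theta,\overline\theta]$ lies in the interior of its natural parameter space. Under the prior, $\theta_1,\dots,\theta_k$ are independent, with densities on $(\underline\theta,\overline\theta)$ that lie between $1/\kappa$ and $\kappa$. The true parameters lie in a compact interval $J\subset(\underline\theta,\overline\theta)$.

The family, the intervals and $\kappa$ are fixed, while $k$ and $\boldsymbol\theta^*$ may vary. After $n$ measurements, let $\Pi_n$ be the posterior and $N_{n,i}$ the number of measurements of design $i$. Let $\alpha_{n,i}$ be the posterior probability that design $i$ is best, and $\psi_{n,i}$ the probability that it is measured next. We study
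$$
\rho_n=1-\alpha_{n,1},\qquad \tau=\min\{n:\rho_n\le\delta\}.
$$
An experimenter who stops when $\max_i\alpha_{n,i}\ge1-\delta$ stops no later than $\tau$. If she stops earlier, she selects a wrong design.

**Error exponents.** Let $d(\theta\|x)=A(x)-A(\theta)-(x-\theta)A'(\theta)$ be the Kullback–Leibler divergence, and write $D_i(x)=d(\theta_i^*\|x)$. Define
$$
C_i(u,v)=\min_{\theta_i^*\le x\le\theta_1^*}\{uD_1(x)+vD_i(x)\},\qquad
\Gamma^*_\beta=\max_{\psi:\,\psi_1=\beta}\ \min_{i\ge2}C_i(\beta,\psi_i),
$$
where $\psi$ ranges over probability vectors. Let $\beta^*$ maximize $\Gamma^*_\beta$, with maximum $\Gamma^*$. We use two results of Russo (2016). The maximizer $\psi^\beta$ satisfies $C_i(\beta,\psi_i^\beta)=\Gamma^*_\beta$ for every $i\ge2$, and
$$
\Gamma^*/\Gamma^*_\beta\le\max\{\beta^*/\beta,\ (1-\beta^*)/(1-\beta)\}.\tag{1}
$$
Their proofs do not require the suboptimal parameters to be distinct.

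**Further notation.** For $i\ge2$, set
$$
d_i=d(\theta_i^*\|\theta_1^*),\qquad H=\sum_{i\ge2}\frac1{d_i},\qquad w_i=\frac1{Hd_i},\qquad h_i=\log\frac1{w_i}.
$$
The probability vector $w$ gives each design's share of the total difficulty. Define
$$
L=\log\frac1\delta,\qquad \mathcal E=\sum_{i\ge2}w_ih_i,\qquad B=H\mathcal E=\sum_{i\ge2}\frac{\log(Hd_i)}{d_i}.
$$
For a set $S$ of designs, $\alpha_n(S)$ and $\psi_n(S)$ denote sums over $S$.

## 3 Algorithms

All the rules below are taken from Russo (2016).

**Top-two probability and value sampling.** These rules measure the design with the highest score with probability $\beta$, and otherwise the design with the second highest. The TTPS score is $\alpha_{n,i}$. The TTVS score $V_{n,i}$ is the posterior mean of $(u(\theta_i)-\max_{j\ne i}u(\theta_j))_+$. We take the utility $u$ to have a continuous positive derivative on $[\underline\theta,\overline\theta]$.

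**Top-two Thompson sampling.** TTTS draws a design from the distribution $\alpha_n$ and measures it with probability $\beta$. Otherwise it redraws until a different design appears, and measures that one. Thus
$$
\psi_{n,i}=\alpha_{n,i}\Big(\beta+(1-\beta)\sum_{j\ne i}\frac{\alpha_{n,j}}{1-\alpha_{n,j}}\Big).\tag{2}
$$

**The large deviations oracle.** This rule knows $\psi^*=\psi^{\beta^*}$ and measures the design furthest below its target count. We use only the consequence $N_{n,i}\le n\psi_i^*+1$.

## 4 An Informal Calculation

This section is for motivation only. Suppose $\theta_1^*$ were known. Reducing $\alpha_{n,i}$ to a level $\delta_i$ would take about $\log(1/\delta_i)/d_i$ measurements. Subject to $\sum_i\delta_i=\delta$, the total is minimized at $\delta_i=\delta w_i$, where it equals $HL+B$. So the remaining doubt should be concentrated on the designs that are costly to rule out. Spreading it equally costs $HL+H\log(k-1)$.

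Thompson sampling finds the right division without computing it. It measures challengers in proportion to $\alpha_{n,i}$. For all these probabilities to fall at a common rate, effort must be proportional to $1/d_i$. Together these two facts suggest $\alpha_{n,i}\propto w_i$. TTPS always measures the most probable challenger, and so it pushes the probabilities toward equality.

The entropy need not be small in practice. One of Russo's experiments has fourteen equal competitors and confidence levels $0.9$ and $0.99$. There $\mathcal E\approx2.6$, while $L\approx 2.3$ and $4.6$.

## 5 Main Theoretical Results

Call a sequence of problems $(k,\boldsymbol\theta^*,\delta)$ *admissible* if
$$
L\to\infty\qquad\text{and}\qquad\log\log(e+1/\Delta)=o(L).
$$
There is no condition on $k$. Some condition on $\Delta$ is natural: when two designs are nearly tied, the law of the iterated logarithm lets the posterior cross a threshold by chance. All limits below are taken along the sequence. The tuning parameter may depend on the problem, but lies in $[b,1-b]$ for a fixed $b\in(0,1/2]$.

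**Theorem 1.** *The following hold along every admissible sequence.*

1. *For every $\eta>0$ and every allocation rule, including rules that know $\boldsymbol\theta^*$ and all the observation streams,*
$$
\mathbf P\big(\tau\ge(1-\eta)(L/\Gamma^*+B)\big)\to1 .
$$
2. *Under TTTS with parameter $\beta$,*
$$
\frac{\tau}{L/\Gamma_\beta^*+B}\to1\quad\text{in probability.}
$$

By (1), TTTS with an unbiased coin needs at most $(1+o(1))(2L/\Gamma^*+B)$ measurements. If $\beta$ is the point of $[b,1-b]$ nearest to $\beta^*$, then (1) gives $\Gamma^*_\beta\ge(1-b)\Gamma^*$. Letting $b\to0$ slowly shows that the lower bound is attained. When $L=o(\mathcal E)$, it is attained without tuning.

### 5.1 Nonadaptive Allocations

Fix $\theta^{\rm lo}<\theta^{\rm hi}$ in $J$, with midpoint $\theta^{\rm m}$. Put
$$
d_0=d(\theta^{\rm lo}\|\theta^{\rm hi}),\qquad R=A(\theta^{\rm lo})+A(\theta^{\rm hi})-2A(\theta^{\rm m}).
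$$
The number $R$ is the Rényi divergence of order $1/2$, and $d_0-R=2d(\theta^{\rm lo}\|\theta^{\rm m})>0$. Call a rule *nonadaptive* if its sequence of designs is independent of the streams. It may depend on $\boldsymbol\theta^*$ and $\delta$.

**Theorem 2.** *Let $\theta_1^*=\theta^{\rm hi}$ and $\theta_i^*=\theta^{\rm lo}$ for $i\ge2$. Suppose $L\to\infty$ and $L=o(\log k)$. Under TTTS, $\tau/(k\log k)\to1/d_0$ in probability. Under any nonadaptive rule, for every $\eta>0$,*
$$
\mathbf P\big(\tau\ge(1-\eta)\,k\log k/R\big)\to1 .
$$

For Gaussian observations $d_0/R=2$. For binary observations, let the lower success probability be $1/2$. Then $R\le\log2$, while $d_0$ is arbitrarily large if the higher success probability is close to one.

Under a fixed allocation, the posterior error is dominated by the competitors that happened to be lucky. An adaptive rule can give extra measurements to those designs alone.

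### 5.2 The Other Top-Two Rules

**Theorem 3.** *Fix $r\in(1/2,1)$ and let $k\to\infty$ with $L=(\log k)^r$. Let $\theta_1^*=\theta^{\rm hi}$, let $\theta_i^*=\theta^{\rm lo}$ for $i\ge3$, and choose $\theta_2^*<\theta^{\rm hi}$ with $d_2=1/(k\log k)$. There are constants $c,C>0$ such that, with probability tending to one,*

1. *$\tau\le Ck(\log k)^{1+r}$ under TTTS;*
2. *$\tau\ge ck(\log k)^2$ under TTPS, TTVS and the large deviations oracle.*

Ties play no role in either example. Over a finite horizon, the law of the observations is continuous in $\boldsymbol\theta^*$ in total variation. Sufficiently small perturbations therefore make the parameters distinct and preserve the conclusions.

## 6 Analysis

This section derives Theorem 1 from a sequence of results proved in the appendix.

### 6.1 Asymptotic Notation

Constants $c,C>0$ may change from line to line. They depend only on the objects fixed in Assumption 1, on $b$ and $u$, and, in the examples, on $\theta^{\rm lo},\theta^{\rm hi}$. Put
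$$
\Lambda=L+\mathcal E,\qquad M=H\Lambda .
$$
Appendix B shows that
$$
H\le1/\Gamma^*\le1/\Gamma^*_\beta\le CH.\tag{3}
$$
Both expressions in Theorem 1 are therefore of order $M$, and errors of size $o(M)$ are harmless. Fix a constant $K$ such that the horizon $\bar n=\lceil KM\rceil$ exceeds $B+3\Lambda/\Gamma^*_\beta$. All $o(\cdot)$ terms are uniform over designs and over times up to $\bar n$.

### 6.2 Posterior Tails

Let $p_{i,s}(x)$ be the posterior probability of $\theta_i>x$ after $s$ measurements of design $i$, and let $q_{i,s}=1-p_{i,s}$. Let $\xi_{i,s}$ be the sum of $T(Y)-A'(\theta_i^*)$ over those measurements. Put $z_{i,s}=|\xi_{i,s}|/\sqrt s$, with $z_{i,0}=0$. Write $D_i^+(x)=D_i(\max\{x,\theta_i^*\})$ and $D_i^-(x)=D_i(\min\{x,\theta_i^*\})$. Fix a compact interval $J'\subset(\underline\theta,\overline\theta)$ containing $J$ in its interior.

**Lemma 1.** *For all $s\ge0$, $\varepsilon\in(0,1/2]$ and $x\in J'$,*
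$$
\big|\log(1/p_{i,s}(x))-sD_i^+(x)\big|\le\varepsilon sD_i^+(x)+C(1+z_{i,s}^2)/\varepsilon ,
$$
*and the same holds for $q_{i,s}$ and $D_i^-$. The implied upper bounds on $p_{i,s}$ and $q_{i,s}$ hold on all of $[\underline\theta,\overline\theta]$. If $\theta_i^*\le x<x'$ lie in $J'$, the implied lower bound on $p_{i,s}(x)$ also holds for the posterior mass of $(x,x']$, with $C$ depending on $x'-x$.*

With the constant $C\ge1$ of this lemma, define
$$
a_i=C\big(1+\max_{s\le\bar n}z_{i,s}^2\big)/\varepsilon .\tag{4}
$$
Up to the horizon, the last term in Lemma 1 may be replaced by $a_i$. Individual $a_i$ can be large when there are many designs. We will need to control only their weighted average, which is why no union bound over designs appears.

Put $x_\pm=\theta_1^*\pm\varepsilon\Delta$, so that $D_i(x_\pm)=(1+O(\varepsilon))d_i$ for $i\ge2$. Let
$$
\omega_s=\frac{q_{1,s}(x_-)}{p_{1,s}(x_-)}+p_{1,s}(x_+).
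$$

**Lemma 2.** *Along an admissible sequence, one can let $\varepsilon\to0$ so slowly that $\varepsilon^2L\to\infty$ and the following event $G$ has probability tending to one:*
$$
a_1+\sum_{i\ge2}w_ia_i\le\varepsilon\Lambda,\qquad\inf_sq_{1,s}(x_+)\ge e^{-\varepsilon L},\qquad\sum_{s\ge0}\omega_s\le\varepsilon^2M .
$$

We fix this choice of $\varepsilon$. The event $G$ depends only on the streams.

### 6.3 Necessary and Sufficient Allocations

Given the streams, the posterior depends only on the count vector $N$. We write $\rho(N)$ for its error, $p_i$ and $q_i$ for $p_{i,N_i}$ and $q_{i,N_i}$, and $N_-=\sum_{i\ge2}N_i$.

**Proposition 1.** *On $G$, the following hold uniformly over count vectors with $N_1+N_-\le\bar n$.*

(a) *If $\lambda\in\mathbb R$ and $\sum_{i\ge2}p_i(x_+)\le e^{-\lambda}$, then*
$$
\sum_{i\ge2}\Big(\frac{h_i+\lambda}{d_i}-N_i\Big)_+=o(M).
$$

(b) *If $\lambda\ge\sqrt\varepsilon L$ and $\rho(N)\le e^{-\lambda}$, then*
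$$
N_1+N_-\ge B+\frac\lambda{\Gamma^*}-o(M)\qquad\text{and}\qquad\frac{\lambda}{\Gamma^*_\beta}\le\max\Big\{\frac{N_1}\beta,\frac{N_--B}{1-\beta}\Big\}+o(M).
$$

Taking $\lambda=L$ in (b) proves part 1 of Theorem 1. The proposition covers all count vectors at once, so it does not matter how a rule chooses among them.

The two costs add for the following reason. A design with a substantial share $w_i$ contributes little entropy. A design with a small share has a gap much larger than the uncertainty about $\theta_1$, so each unit of evidence against it costs about $1/d_i$ measurements.

For the converse, let $v_i=\psi_i^\beta/\Gamma^*_\beta$, the number of measurements of design $i$ per unit of evidence under $\psi^\beta$.

**Proposition 2.** *There is $c>0$ such that, for each fixed $\eta\in(0,1]$, the following eventually holds on $G$. Suppose $\lambda\ge\eta\Lambda/2$, $N_1\ge v_1\lambda$ and $N_1+N_-\le\bar n$. Then the designs $i\ge2$ with*
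$$
N_i\ge(1+\eta)\Big(v_i\lambda+\frac{h_i+a_i}{d_i}\Big)
$$
*have total posterior probability at most $e^{-(1+c\eta)\lambda}$ of being best.*

### 6.4 The Trajectory of Top-Two Thompson Sampling

**Proposition 3.** *Under TTTS, with probability tending to one,*
$$
N_{n,1}=\beta(n-B)_++o(M)\quad\text{for all }n\le\bar n,
$$
*and $\tau=B+L/\Gamma^*_\beta+o(M)$.*

This proves part 2 of Theorem 1 and explains why $B$ is not divided by $1-\beta$. During the first $B$ measurements the best design has small posterior probability and is rarely drawn. It begins to receive its share $\beta$ only after the entropy cost has been paid.

## 7 Extensions and Open Problems

Uniformly over instances, the cost of posterior confidence is Russo's term plus an entropy term, and top-two Thompson sampling attains their sum. Several questions remain.

**Expected sample size.** Part 1 of Theorem 1 implies the same lower bound on $\mathbf E[\tau]$. A matching upper bound would require control of rare paths on which the best design starts badly.

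**Adaptive tuning.** When the first term matters, attaining the lower bound uses an instance-dependent $\beta$. We have not shown that it can be learned at cost $o(M)$.

**Correlated priors.** A strongly correlated prior can rule out many designs at once, so the entropy should be replaced by a quantity that reflects this.

**The worst case for TTPS and TTVS.** Theorem 3 gives a loss of $(\log k)^\gamma$ for every $\gamma<1/2$. Section 4 suggests that the true order for TTPS is $\log k$.

## A Outline

Appendix B collects elementary facts. Appendix C proves Lemmas 1 and 2. Appendix D proves Propositions 1 and 2, and Appendix E proves Proposition 3. Appendices F and G prove Theorems 2 and 3.

## B Preliminaries

**Divergences.** On $[\underline\theta,\overline\theta]$ we have $c\le D_i''=A''\le C$. Hence $D_i(x)$ is comparable to $(x-\theta_i^*)^2$, and $d_i$ to $\Delta_i^2$. Since also $\mathcal E\ge\min_ih_i$,
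$$
k\le CH,\qquad c\Delta^{-2}\le H\le Ce^{\mathcal E}\Delta^{-2}.\tag{5}
$$
In particular $k=o(M)$. We need three properties of $C_i$:
$$
c\min\{u,v\}\,d_i\le C_i(u,v)\le vd_i,\tag{6}
$$
$$
C_i(u,v)\ge vd_i(1-Cv/u),\tag{7}
$$
$$
C_i(u,(1+\eta)v)\ge(1+c\eta)\,C_i(u,v)\qquad\text{if }v\le u/b,\ 0\le\eta\le1.\tag{8}
$$

The lower bound in (6) holds because every $x$ is at distance at least $\Delta_i/2$ from $\theta_1^*$ or from $\theta_i^*$. The upper bound follows by taking $x=\theta_1^*$.

For (7), the objective at $x=\theta_1^*-y$ is at least $cuy^2+vd_i-Cv\Delta_iy$. Minimizing over $y$ gives the claim.

For (8), let $x$ attain the minimum on the left. Then $A'(x)$ is the average of $A'(\theta_1^*)$ and $A'(\theta_i^*)$ with weights proportional to $u$ and $(1+\eta)v$. The first weight is at least $b/3$, so $D_i(x)\ge cd_i$. The left side is thus at least $C_i(u,v)+c\eta vd_i$, and (6) completes the proof.

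By (6), $\psi_i^*\ge\Gamma^*/d_i$, and summing gives $\Gamma^*H\le1$. Also by (6), the allocation $\psi_i=(1-\beta)w_i$ gives $\Gamma^*_\beta\ge cb/H$. This proves (3).

**Lemma 3 (Iterated logarithm).** *For each $i$ and $s_0\ge1$ there is a random variable $\zeta\ge0$ with $\mathbf P(\zeta>t)\le Ce^{-c\sqrt t}$ such that*
$$
z_{i,s}^2\le\zeta+C\log\big(2+|\log(s/s_0)|\big)\quad\text{for all }s\ge1 .
$$

*Proof.* The log moment generating function of $T(Y)-A'(\theta_i^*)$ is at most $Cy^2$ at arguments $|y|\le c$. Doob's inequality gives
$$
\mathbf P\Big(\max_{2^j\le s<2^{j+1}}z_{i,s}^2>t\Big)\le2e^{-ct}+2e^{-c\sqrt{t2^j}}.
$$
For $t\ge1$, replace $t$ by $t+C\log(2+|j-\log_2s_0|)$ and sum over $j\ge0$. ∎

**Effort and counts.** Consider a top-two rule and condition on all the streams. Its randomization is independent of the streams, so $\psi_n$ is still the conditional law of the next design $I_{n+1}$.

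Let $S_n$ be sets determined by the streams and the first $n$ choices. By Kolmogorov's inequality for martingales, with probability at least $1-\bar n^{-1/3}$,
$$
\Big|\sum_{m\le n<m'}\big(\mathbf 1\{I_{n+1}\in S_n\}-\psi_n(S_n)\big)\Big|\le2\bar n^{2/3}\quad\text{for all }m\le m'\le\bar n .\tag{9}
$$
Each proof below applies (9) to a bounded number of sequences $S_n$, and works on the event that it holds for all of them.

## C Posterior Concentration and Anti-Concentration

### C.1 Proof of Lemma 1

For $s=0$ the claim follows from the bounds on the prior. Let $s\ge1$ and drop the index $i$. The likelihood is proportional to
$$
f(x)=\exp\{-sD(x)+(x-\theta^*)\xi_s\},
$$
and $|(x-\theta^*)\xi_s|\le\varepsilon sD(x)/3+Cz_s^2/\varepsilon$. For $\theta^*\le x\le x+y\le\overline\theta$, the bounds on $D''$ give
$$
D(x)+cy^2\le D(x+y)\le(1+\varepsilon/3)D(x)+Cy^2/\varepsilon .
$$
Put $Q=\exp\{C(1+z_s^2)/\varepsilon\}$. For $x\ge\theta^*$, integration gives
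$$
\int_x^{\overline\theta}f\le\frac Q{\sqrt s}e^{-(1-\varepsilon)sD(x)},\qquad\int_x^{x+y_0/\sqrt s}f\ge\frac1{Q\sqrt s}e^{-(1+\varepsilon)sD(x)}.
$$
In the second bound $y_0>0$ is any fixed number with $x+y_0\le\overline\theta$, and $C$ depends on $y_0$. The mirror images hold for $x\le\theta^*$.

Taking $x=\theta^*$ shows that $\int f$ lies between $1/(Q\sqrt s)$ and $2Q/\sqrt s$. The prior changes ratios of these integrals by a factor at most $\kappa^2$. This proves all the claims about $p_s(x)$ for $x\ge\theta^*$. For $x<\theta^*$, use $p_s(\theta^*)\le p_s(x)\le1$. The argument for $q_s$ is symmetric. ∎

### C.2 Proof of Lemma 2

By a diagonal argument, it suffices to show that $\mathbf P(G)\to1$ for each fixed small $\varepsilon$.

Lemma 3 with $s_0=1$ gives $\mathbf E[a_i]\le C(1+\log\log\bar n)/\varepsilon$. By (5) and admissibility,
$$
\log\log\bar n\le C+\log\Lambda+\log\log(e+1/\Delta)=o(\Lambda).
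$$
Markov's inequality gives the first condition.

Now apply Lemma 3 to design 1 with $s_0=(\varepsilon\Delta)^{-2}$, and put $\chi_s=C\big(1+\zeta+\log(2+|\log(s/s_0)|)\big)$. Lemma 1, used with $1/2$ in place of $\varepsilon$, gives for $s\ge1$
$$
p_{1,s}(x_-),\ q_{1,s}(x_+)\ge e^{-\chi_s},\qquad q_{1,s}(x_-),\ p_{1,s}(x_+)\le e^{\chi_s-cs/s_0}.
$$
Consequently
$$
\sum_s\omega_s\le C+2\sum_{s\ge1}e^{2\chi_s-cs/s_0}\le Ce^{C\zeta}s_0 .
$$
Since $\zeta$ is bounded in probability and $s_0\le CH/\varepsilon^2=o(M)$, the third condition follows.

Finally, $q_{1,0}(x_+)\ge c$, and $q_{1,s}(x_+)\ge1/2$ for $s\ge C(1+\zeta)s_0$. For the remaining $s$,
$$
\chi_s\le C\big(1+\zeta+\log(2+\log s_0)\big),
$$
which is $o(L)$ in probability. This gives the second condition. ∎

## D Necessary and Sufficient Allocations

Call a design $i\ge2$ *hard* if $w_i\ge\sqrt\varepsilon$, and *easy* otherwise. There are at most $\varepsilon^{-1/2}$ hard designs. On $G$, each has $a_i\le\sqrt\varepsilon\Lambda$ and $h_i\le\log(1/\varepsilon)=o(\Lambda)$.

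Independence under the posterior gives, for every $x$,
$$
\rho(N)\ge q_1(x)\Big(1-\exp\Big\{-\sum_{i\ge2}p_i(x)\Big\}\Big).\tag{10}
$$

### D.1 Proof of Proposition 1

**(a)** Lemma 1 gives $\log(1/p_i(x_+))\le(1+C\varepsilon)N_id_i+a_i$. Hence
$$
h_i+\lambda-N_id_i\le\log\frac{e^\lambda p_i(x_+)}{w_i}+C\varepsilon N_id_i+a_i\le\frac{e^\lambda p_i(x_+)}{w_i}+C\varepsilon N_id_i+a_i .
$$
The right side is nonnegative. Take positive parts, multiply by $1/d_i=Hw_i$, and sum. The total is at most $H+C\varepsilon\bar n+\varepsilon M=o(M)$.

**(b)** We have $e^{\varepsilon L-\lambda}\to0$. So (10) and the second condition in $G$ give $\sum_{i\ge2}p_i(x_+)\le2e^{\varepsilon L-\lambda}$. Since $H(\varepsilon L+\log2)=o(M)$, part (a) yields
$$
\sum_{i\ge2}\big((h_i+\lambda)/d_i-N_i\big)_+=o(M).\tag{11}
$$
In particular $H\lambda\le\bar n+o(M)$, so $\lambda=O(\Lambda)$.

We now remove the entropy cost from the allocation. Set $N_1'=N_1+\varepsilon^{1/4}M$. Set $N_i'=N_i$ for hard designs and $N_i'=\lambda/d_i$ for easy designs. Hard designs contribute $o(M)$ to $B$, so (11) gives
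$$
N'_-\le N_--B+o(M).
$$

For a hard design, let $x$ attain the minimum in $C_i(N_1,N_i)$. Since $\rho(N)\ge q_1(x)p_i(x)$, Lemma 1 gives
$$
\lambda\le(1+\varepsilon)C_i(N_1,N_i)+a_1+a_i .
$$
For an easy design, $N_i'=\lambda Hw_i=O(\sqrt\varepsilon M)$, so (7) gives $C_i(N_1',N_i')\ge\lambda(1-O(\varepsilon^{1/4}))$. Therefore
$$
\min_{i\ge2}C_i(N_1',N_i')\ge\lambda-o(\Lambda).
$$
Each $C_i$ is nondecreasing and homogeneous of degree one. So the left side is at most $\Gamma^*(N_1'+N_-')$, and also at most $\Gamma^*_\beta\max\{N_1'/\beta,N_-'/(1-\beta)\}$. Both claims now follow from (3). ∎

### D.2 Proof of Proposition 2

Let $S$ be the set of designs in the statement. We have $C_i(v_1,v_i)=1$, $v_id_i\ge1$, $v_1\ge bH$ and $v_i\le v_1/b$.

*Easy designs.* Suppose there is one. Put $x_0=\theta_1^*-C_0H^{-1/2}$, with the constant $C_0$ large enough that $v_1D_1(x_0)\ge2$. Every easy design has $H^{-1/2}=O(\varepsilon^{1/4}\Delta_i)$. So $x_0\in[\theta_i^*,\theta_1^*]$ and $D_i(x_0)=(1-o(1))d_i$.

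For easy $i\in S$, Lemma 1 then gives
$$
p_i(x_0)\le\exp\{a_i-(1+\eta/2)(\lambda+h_i+a_i)\}\le w_ie^{-(1+\eta/2)\lambda}.
$$
If such a design is best, then either its parameter exceeds $x_0$ or $\theta_1\le x_0$. The total probability that one of them is best is thus at most
$$
e^{-(1+\eta/2)\lambda}+e^{a_1-2(1-\varepsilon)\lambda}.
$$

*Hard designs.* For hard $i\in S$, put $X=v_1D_1^-(\theta_1)$ and $X'=(1+\eta)v_iD_i^+(\theta_i)$. These are independent under the posterior. By Lemma 1, they exceed $t\ge0$ with probabilities at most $e^{a_1-(1-\varepsilon)\lambda t}$ and $e^{a_i-(1-\varepsilon)\lambda t}$. Their exponential moments at $(1-2\varepsilon)\lambda$ are therefore at most $e^{a_1}/\varepsilon$ and $e^{a_i}/\varepsilon$.

If $\theta_i\ge\theta_1$, then $X+X'\ge C_i(v_1,(1+\eta)v_i)$. To see this, compare with the projection of $\theta_1$ onto $[\theta_i^*,\theta_1^*]$. By (8) and Markov's inequality, design $i$ is best with probability at most
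$$
\varepsilon^{-2}\exp\{a_1+a_i-(1-2\varepsilon)(1+c\eta)\lambda\}.
$$

Sum over the hard designs and add the bound for the easy ones. All prefactors are $e^{o(\Lambda)}$, and $\lambda\ge\eta\Lambda/2$. The claim follows after decreasing $c$. ∎

## E Analysis of Top-Two Thompson Sampling: Proof of Proposition 3

Condition on streams in $G$. We write $p_i,q_i,\omega$ for the values at the current counts.

The posterior probability that all parameters are at most $x_-$ is $q_1(x_-)\prod_{j\ge2}q_j(x_-)$, while $\alpha_{n,1}\ge p_1(x_-)\prod_{j\ge2}q_j(x_-)$. Hence, for every set $S$ of suboptimal designs,
$$
\alpha_n(S)\le\sum_{i\in S}p_i(x_-)+\alpha_{n,1}\,\omega .\tag{12}
$$
From (2), at all times,
$$
\psi_{n,1}\ge\beta\alpha_{n,1},\qquad\psi_{n,i}\ge b\,\alpha_{n,i}/\rho_n\quad(i\ge2).\tag{13}
$$
If $\max_{j\ge2}\alpha_{n,j}\le1/2$, then (2) also gives
$$
\psi_{n,1}\le\alpha_{n,1}(\beta+2\rho_n),\qquad\psi_{n,i}\le3\alpha_{n,i}/\rho_n\quad(i\ge2).\tag{14}
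$$
Call a time $n<\bar n$ *regular* if $\alpha_{n,1}\omega\le\sqrt\varepsilon$ and $\max_{j\ge2}\alpha_{n,j}\le1/2$.

*Step 1: All but $o(M)$ times are regular.* Design 1 is measured at most once at each value of its count. So the conditional expectation of $\sum_n\psi_{n,1}\omega_{N_{n,1}}$ is at most $\sum_s\omega_s\le\varepsilon^2M$. By (13) and Markov's inequality, $\sum_n\alpha_{n,1}\omega_{N_{n,1}}\le\varepsilon M$ with probability at least $1-\varepsilon/b$. On this event the first condition fails at most $\sqrt\varepsilon M$ times.

Suppose the first condition holds and $\alpha_{n,j}>1/2$ for some $j\ge2$. Then (12) gives $p_j(x_-)\ge1/4$, and Lemma 1 gives $N_{n,j}\le Ca_j/d_j$. By (13), the set $\{j\ge2:N_{n,j}\le Ca_j/d_j\}$ receives effort at least $b/2$ at such a time. It receives at most $k+CH\sum_jw_ja_j=o(M)$ measurements in total. By (9), there are $o(M)$ such times.

*Step 2: The first phase lasts $B+o(M)$ periods.* Define
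$$
m_i=(1+C\varepsilon)\frac{h_i+a_i+\log(1/\varepsilon)}{d_i},\qquad U_n=\{i\ge2:N_{n,i}<m_i\}.
$$
For a suitable $C$, Lemma 1 gives $p_i(x_-)\le\varepsilon w_i$ for suboptimal $i\notin U_n$. By (12), at regular times,
$$
\alpha_n(\{2,\dots,k\}\setminus U_n)\le2\sqrt\varepsilon .\tag{15}
$$
Also, $m_i\ge h_i/d_i$ and
$$
\sum_{i\ge2}(m_i+1-h_i/d_i)=o(M).\tag{16}
$$

Let $\sigma$ be the first time at which $\sum_{i\ge2}p_i(x_+)\le\log(1/\varepsilon)$, or $\bar n$ if that is earlier. For $n<\sigma$,
$$
\alpha_{n,1}\le p_1(x_+)+\prod_{i\ge2}q_i(x_+)\le\omega+\varepsilon .
$$
At regular times before $\sigma$, this gives $\alpha_{n,1}^2\le\sqrt\varepsilon+\varepsilon$. By (14) and (15), the effort outside $U_n$ is then $o(1)$. Step 1, (9) and (16) imply
$$
N_{\sigma,1}+\sum_{i\ge2}(N_{\sigma,i}-h_i/d_i)_+=o(M).
$$
In particular $\sigma\le B+o(M)<\bar n$. So Proposition 1(a) applies at time $\sigma$ with $\lambda=-\log\log(1/\varepsilon)$, and it bounds the negative parts. We conclude that
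$$
N_{\sigma,1}+\sum_{i\ge2}|N_{\sigma,i}-h_i/d_i|=o(M),\qquad\sigma=B+o(M).\tag{17}
$$

*Step 3: Afterwards, design 1 receives the fraction $\beta$.* At a regular time with $\rho_n\ge\varepsilon^{1/4}$, (15) gives $\alpha_n(U_n)\ge\rho_n/2$, and (13) gives $\psi_n(U_n)\ge b/2$. By (16) and (17), the sets $U_n$ receive only $o(M)$ measurements after $\sigma$. Hence, by (9), there are $o(M)$ such times after $\sigma$.

At the other regular times after $\sigma$, (13) and (14) give $\psi_{n,1}=\beta+o(1)$. Therefore
$$
N_{n,1}=\beta(n-B)_++o(M)\qquad(n\le\bar n).\tag{18}
$$
Put $\lambda_n=\Gamma^*_\beta(n-B)_+$. Proposition 1(b) and (18) give
$$
\rho_n\ge\exp\{-\lambda_n-o(\Lambda)\}.\tag{19}
$$
(When $\log(1/\rho_n)<\sqrt\varepsilon L$, this is immediate.) If $\tau\le\bar n$, it follows that $(\tau-B)_+\ge L/\Gamma^*_\beta-o(M)$. Proposition 1(b) also gives $\tau\ge B-o(M)$. Thus in all cases
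$$
\tau\ge B+L/\Gamma^*_\beta-o(M).
$$

*Step 4: Few measurements are wasted.* Fix a small $\eta>0$. Constants below do not depend on $\eta$. Define
$$
n_1=\Big\lceil B+\frac{\eta\Lambda}{\Gamma^*_\beta}\Big\rceil,\qquad n_2=\Big\lceil B+\frac{L+\eta\Lambda}{\Gamma^*_\beta}\Big\rceil,\qquad\bar N_{n,i}=(1+\eta)\Big(v_i\lambda_n+\frac{h_i+a_i}{d_i}\Big).
$$
Let $S_n=\{i\ge2:N_{n,i}\ge\bar N_{n,i}\}$. By (18), $N_{n,1}\ge v_1(\lambda_n-o(\Lambda))$. For $n\ge n_1$, Proposition 2 therefore gives
$$
\alpha_n(S_n)\le\exp\{-\lambda_n-c\eta^2\Lambda+o(\Lambda)\}.
$$
By (14) and (19), $\psi_n(S_n)=o(1)$ at regular times $n\ge n_1$. So the sets $S_n$ receive $o(M)$ measurements between $n_1$ and $n_2$. Since $\bar N_{n,i}$ is nondecreasing in $n$ and at least $h_i/d_i$, (17) gives
$$
\sum_{i\ge2}(N_{n_2,i}-\bar N_{n_2,i})_+\le(n_1-\sigma)+k+o(M)\le C\eta M .
$$
On the other hand, by (18),
$$
\sum_{i\ge2}\bar N_{n_2,i}=(1+\eta)\big[(1-\beta)(n_2-B)+B\big]+o(M)=(1+\eta)\sum_{i\ge2}N_{n_2,i}+o(M).
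$$
The total excess is small and the sums nearly agree, so the total deficit is small too:
$$
\sum_{i\ge2}(\bar N_{n_2,i}-N_{n_2,i})_+\le C\eta M .\tag{20}
$$

*Step 5: The deficit is filled quickly.* For $n_2\le n\le\bar n$ we have $N_{n,1}\ge N_{n_2,1}$. By Proposition 2, the suboptimal designs with $N_{n,i}\ge\bar N_{n_2,i}$ have total probability at most $e^{-\lambda_{n_2}}\le\delta/2$ of being best.

While $\rho_n>\delta$, the other suboptimal designs therefore receive effort at least $b/2$, by (13). By (20), they can absorb at most $C\eta M+k$ measurements. Since $\bar n-n_2\ge M-1$, (9) shows for small $\eta$ that
$$
\tau\le n_2+C\eta M\le B+L/\Gamma^*_\beta+C'\eta M .
$$
This holds with probability tending to one for each small $\eta$, which completes the proof. ∎

## F Nonadaptive Allocations: Proof of Theorem 2

The sequence is admissible, with $H=(k-1)/d_0$ and $\mathcal E=\log(k-1)$. The claim for TTTS follows from Theorem 1 and (3).

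For the lower bound, condition on the rule's sequence of designs and fix $\eta\in(0,1/2)$. Put
$$
\bar s=\frac{(1-\eta)\log k}R,\qquad r_0=\frac{(1-\eta)\,d(\theta^{\rm m}\|\theta^{\rm lo})}R,\qquad r_1=\frac{(1-\eta)\,d(\theta^{\rm m}\|\theta^{\rm hi})}R .
$$
The two divergences sum to $R$, so $r_0+r_1=1-\eta$.

Consider $s\le\bar s$ observations of a suboptimal design. Let $E$ be the event that the sum of $T(Y)-A'(\theta^{\rm m})$ over them has absolute value at most $C\sqrt s$. For large $C$, Chebyshev's inequality shows that $E$ has probability at least $1/2$ under $\theta^{\rm m}$.

On $E$, the likelihood ratio of $\theta^{\rm lo}$ to $\theta^{\rm m}$ is at least $\exp\{-s\,d(\theta^{\rm m}\|\theta^{\rm lo})-C\sqrt s\}$. So the true probability of $E$ is at least $k^{-r_0-o(1)}$.

Lemma 1 is a deterministic statement about the data, so it may be applied with $\theta^{\rm m}$ in place of $\theta_i^*$. Since $\varepsilon\to0$ and $1/\varepsilon=o(\log k)$, it gives $p_{i,s}(x_+)\ge k^{-r_1-o(1)}$ on $E$.

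Now fix $n\le(1-2\eta)k\log k/R$. At least $\eta k-1$ suboptimal designs have $N_{n,i}\le\bar s$. The counts are deterministic, so the corresponding events $E$ are independent. By a Chernoff bound, at least $k^{1-r_0-o(1)}$ of them occur, except with probability at most $\exp\{-k^{\eta-o(1)}\}$. In that case
$$
\sum_{i\ge2}p_i(x_+)\ge k^{1-r_0-r_1-o(1)}=k^{\eta-o(1)}\ge1 .
$$
A union bound makes this hold for all such $n$ simultaneously. On $G$, (10) then gives $\rho_n\ge e^{-\varepsilon L}/2>\delta$. Since $\eta$ is arbitrary, the theorem follows. ∎

## G The Other Top-Two Rules: Proof of Theorem 3

Write $\ell=\log k$. The sequence is admissible, with $H=k\ell+(k-2)/d_0$ and $B=O(k\ell)$. Part 1 follows from Theorem 1 and (3).

For part 2, we use Lemma 1 and definition (4) with the new values $\varepsilon=\ell^{-1/2}$ and $\bar n=\lfloor k\ell^2/4\rfloor$. Lemma 3 gives $\mathbf E[a_i]\le C\sqrt\ell\log\ell$. Fix $r'\in(1/2,r)$ and put $\bar a=\ell^{r'}$, so that $\varepsilon\ell\le\bar a=o(L)$. Call a design $j\ge3$ *typical* if $a_j\le\bar a$.

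With probability tending to one, the following hold:

- $a_1,a_2\le\bar a$ and $\sum_ja_j\le k\bar a$;
- all but $o(k)$ designs are typical;
- $z_{j,s}\le C\ell$ for all $j$ and all $s\le\bar n$.

The first two follow from Markov's inequality, and the third from Lemma 3 and a union bound. Condition on such streams. Put
$$
s_1=\frac{\ell+L/4}{d_0},\qquad s_2=\frac{\ell+L/2}{d_0}.
$$
Call a time $n\le\bar n$ *early* if at least $k/2$ typical designs have $N_{n,j}<s_2$.

*Step 1: At early times, $\rho_n>\delta$.* Each of those designs has $p_j(\theta^{\rm hi})\ge k^{-1}e^{-L/2-o(L)}$, and $q_1(\theta^{\rm hi})\ge e^{-\bar a}$. So (10) gives $\rho_n\ge e^{-L/2-o(L)}>\delta$.

*Step 2: The oracle.* We have $\Gamma^*\le\psi_1^*D_1(\theta_2^*)=o(\psi_1^*)$. For $j\ge3$, (6) gives $c\min\{\psi_1^*,\psi_j^*\}d_0\le\Gamma^*$. Hence $\psi_j^*\le C\Gamma^*\le C/(k\ell)$. For a small constant $c$, all times $n\le ck\ell^2$ are therefore early. This proves the claim for the oracle.

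Now consider TTPS or TTVS. At a given time, let $Z_j$ be the score of design $j$, let $\hat I$ be the top design, and let $Z^{(2)}=\max_{j\ne\hat I}Z_j$. Call the time *exceptional* if $\hat I\ge3$ and $p_{\hat I}(\theta^{\rm hi})>1/2$. Steps 3 to 5 prove the following claim.

**Claim.** *At an early time that is not exceptional, every typical design $i$ with $N_{n,i}\ge s_1$ has $Z_i=o(Z^{(2)})$, and so is not measured.*

*Step 3: Designs 1 and 2 have large scores.* Let $W=\prod_{j\ge3}q_j(\theta^{\rm hi})$ and $\mu=\bar n^{-1/2}$. Since $\mu=o(\Delta_2)$ and $\bar nd_2\le\ell/4$, Lemma 1 gives, for $j\in\{1,2\}$,
$$
q_j(\theta^{\rm hi})\ge e^{-\bar a},\qquad p_j(\theta^{\rm hi}+\mu)\ge k^{-1/4-o(1)}.
$$
Each of these two designs thus exceeds all others by $\mu=k^{-1/2-o(1)}$ with posterior probability at least $Wk^{-1/4-o(1)}$. One of them differs from $\hat I$. For either score,
$$
Z^{(2)}\ge Wk^{-4/5}.\tag{21}
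$$

*Step 4: Splitting the score of design $i$.* By Lemma 1,
$$
p_i(\theta^{\rm hi})\le k^{-1}e^{-L/5}.\tag{22}
$$
Let $X_i=\max_{j\ne i}\theta_j$ and $F(x)=\prod_jq_j(x)$. By Fubini's theorem, for every $j$,
$$
V_{n,j}=\int u'(x)\,p_j(x)\prod_{l\ne j}q_l(x)\,dx .\tag{23}
$$
Splitting at $\theta^{\rm hi}$ gives $Z_i\le C\,\Pi_n(\theta_i>X_i,\ X_i\le\theta^{\rm hi})+CZ_i'$, where
$$
Z_i'=p_i(\theta^{\rm hi})\ \text{ for TTPS},\qquad Z_i'=p_i(\theta^{\rm hi})\int_{\theta^{\rm hi}}^{\overline\theta}F\ \text{ for TTVS}.
$$

Choose $x'\in(\theta^{\rm lo},\theta^{\rm hi})$ with $d(\theta^{\rm lo}\|x')=0.9\,d_0$. Then $p_i(x')\le k^{-0.9+o(1)}$. Each typical design with $N_{n,j}<s_2$ puts posterior mass at least $k^{-0.9-o(1)}$ on $(x',\theta^{\rm hi}]$. Since the time is early, the probability of $X_i\le x'$ given $X_i\le\theta^{\rm hi}$ is at most $\exp\{-k^{0.1-o(1)}\}$.

Also $\Pi_n(X_i\le\theta^{\rm hi})\le W/q_i(\theta^{\rm hi})\le2W$. By (21),
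$$
\Pi_n(\theta_i>X_i,\ X_i\le\theta^{\rm hi})\le Wk^{-0.9+o(1)}=o(Z^{(2)}).
$$

*Step 5: Show that $Z_i'=o(Z^{(2)})$.* Let $P(x)=\sum_{j\ge3,\,j\ne\hat I}p_j(x)$. If $P(\theta^{\rm hi})\le1/2$, then $W\ge1/4$ because the time is not exceptional. In this case (21) and (22) suffice. So suppose $P(\theta^{\rm hi})>1/2$.

For TTPS, consider the event that $\theta_1,\theta_2,\theta_{\hat I}\le\theta^{\rm hi}$ and some other parameter exceeds $\theta^{\rm hi}$. It has posterior probability at least $ce^{-2\bar a}$, and on it $\hat I$ is not best. Hence $kZ^{(2)}\ge ce^{-2\bar a}$, and (22) gives the result.

For TTVS, choose $y\in(\theta^{\rm hi},\overline\theta)$ with $P(y)=1/2$, and put $t=\ell^{-3}(\overline\theta-y)$. By Lemma 1 with $1/2$ in place of $\varepsilon$, and the bound $z_{j,s}\le C\ell$, a design $j\ge3$ with $N_{n,j}\ge\ell^3$ has $p_j(y)\le k^{-2}$.

Every other design $j\ge3$ has a log-likelihood with Lipschitz constant at most $C\ell^3$. Its posterior masses on $(y,y+t]$ and $(y+t,y+2t]$ are then within a constant factor of each other, so $p_j(y+t)\ge c\,p_j(y)$. It follows that $P\ge c$ on $[y,y+t]$. On that interval we also have $F\ge e^{-2\bar a}/4$. Therefore
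$$
\int_{\theta^{\rm hi}}^{\overline\theta}F\le2\int_{\theta^{\rm hi}}^yPF+(\overline\theta-y)\le C\ell^3e^{2\bar a}\int_{\theta^{\rm hi}}^{\overline\theta}PF\le C\ell^3e^{2\bar a}\,kZ^{(2)},
$$
where the last inequality uses (23). Since $\ell^3e^{2\bar a-L/5}\to0$, (22) gives $Z_i'=o(Z^{(2)})$. This proves the claim.

*Step 6: All times up to $\bar n$ are early.* At an exceptional time, Lemma 1 shows that $\hat I$ belongs to $\{j\ge3:N_{n,j}\le Ca_j\}$. This set then receives effort at least $b$. It receives at most $k+C\sum_ja_j=O(k\bar a)$ measurements in total. By (9), there are $O(k\bar a)$ exceptional times.

Suppose some time up to $\bar n$ is not early, and consider the first one. By then, at least $k/2-o(k)$ typical designs have advanced from $s_1$ to $s_2$ measurements. This takes at least $ckL$ measurements. By the claim, all of them were made at exceptional times, which is impossible because $\bar a=o(L)$.

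Step 1 now shows that $\tau>\bar n$ with probability tending to one. ∎
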